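\documentclass{llncs}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill\qed\doendproof}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ee}{\mathbf{e}}

\begin{document}

\title{Approximating the Sum of Makespans over Scenarios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Given a list of scenarios, each a subset of a set of jobs, we look for one assignment of the jobs to identical machines that minimizes the sum of the makespans of the scenarios. For two machines, Feuerstein et al.\ gave a randomized $3/2$-approximation and a lower bound of $1.0404$ under the Unique Games Conjecture. We give a deterministic $1.325$-approximation and prove that every ratio below $7/6$ is NP-hard. Under the Unique Games Conjecture we also characterize the best possible ratio for every fixed number $m$ of machines. It is the integrality gap $\alpha_m$ of a semidefinite program: ratio $\alpha_m+\eps$ can be achieved in deterministic polynomial time, and the conjecture makes ratio $\alpha_m-\eps$ NP-hard. These algorithms allow arbitrary processing times and scenario sizes. We show that $7/6\le\alpha_2<1.325$, but do not determine its value.
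\end{abstract}

\section{Introduction}

In scheduling over scenarios, jobs must be assigned to machines before it is known which of them will be needed. The input lists the subsets of jobs that may occur, called scenarios, and one assignment has to serve them all. Feuerstein et al.~\cite{F14,F17} introduced this model for the makespan objective. For the \emph{maximum} makespan over the scenarios on two machines, they showed that the trivial ratio $2$ is best possible unless P${}={}$NP. For the \emph{sum} of the makespans they left a wide gap, which is the subject of this paper.

As an example, take two machines and a scenario with four jobs of length $1$ and one job of length $2$. If the unit jobs are split three to one, the long job can join the single one and the makespan is $3$. After any other split the best makespan is $4$. The scenario thus tests the parity of the number of unit jobs on a machine. When many such scenarios overlap, it is hard to pass much more than half of the tests.

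Formally, we are given a set $J$ of $n$ jobs with rational processing times $p_j\ge0$, and a list ${\cal S}$ of subsets of $J$, in which repetitions are allowed. We write $p(S)=\sum_{j\in S}p_j$ and assume $p(S)>0$ for all $S\in{\cal S}$. The number $m\ge2$ of machines is a constant. A \emph{schedule} is a map $\sigma:J\to[m]$. Its \emph{load vector} in scenario $S$ is $\ell_S(\sigma)=\sum_{j\in S}p_j\ee_{\sigma(j)}$, where $\ee_1,\dots,\ee_m$ is the standard basis of $\mathbb R^m$.
\begin{itemize}
\item {\bf SM$m$.} Find a schedule $\sigma$ that minimizes $C(\sigma)=\sum_{S\in{\cal S}}\|\ell_S(\sigma)\|_\infty$.
\end{itemize}
We denote the optimum by $\OPT$ and put $L=\sum_{S\in\cal S}p(S)$, so that $L/m\le\OPT\le L$.

For SM2, it is shown in~\cite{F14} that a uniformly random schedule is a $3/2$-approximation. The lower bounds there are $1.0196$ assuming P${}\ne{}$NP and $1.0404$ under the Unique Games Conjecture (UGC)~\cite{Khot}. For scenarios of at most three jobs the ratio $1.12144$ is obtained. The authors ask to close the gap between $1.0404$ and $3/2$, and whether their algorithm can be derandomized. We know of no later improvement of these bounds. Subsequent work on the model has treated total completion time~\cite{Bosman} and online scheduling~\cite{Ergen}. Bhattiprolu et al.~\cite{BGL} round vector relaxations of balanced hypergraph colorings, but their aim is to avoid monochromatic edges.

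The closest general results concern constraint satisfaction problems of bounded arity over a fixed domain. Raghavendra~\cite{Rag} showed that, under the UGC, the best ratio for such a problem is given by a semidefinite program, and Raghavendra and Steurer~\cite{RS} gave a simple rounding scheme that attains its integrality gap. This does not settle SM$m$, where scenarios have unbounded size and the number of different processing times is unbounded as well. Moreover, a job has the same length in all its scenarios. Sampling a scenario or merging jobs destroys this property, and so leads to a larger class of instances whose gap may be worse.

In Section~\ref{sec:two} we study SM2. We prove that every ratio below $7/6$ is NP-hard and give a simple randomized $1.325$-approximation. For scenarios of at most three jobs we give a randomized algorithm and a matching UGC lower bound, both at an explicit constant $\beta\approx1.0954$.

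In Section~\ref{sec:fixed} we define a semidefinite relaxation of SM$m$, with integrality gap $\alpha_m$. For fixed $m$ and $\eps>0$, we prove that ratio $\alpha_m-\eps$ is UGC-hard and give a deterministic polynomial-time $(\alpha_m+\eps)$-approximation. This closes the gap of~\cite{F14} in the sense that the two bounds meet, although their common value is only located in $[7/6,1.325)$. It also makes the ratio $1.325$ deterministic. Some open questions conclude the paper.

By UGC-hard we mean NP-hard if the UGC holds. A proof of the conjecture has appeared in a recent preprint~\cite{UGT}; given that result, all our lower bounds are NP-hardness results. Only Theorem~\ref{thm:ughard} and the lower bound in Theorem~\ref{thm:three} use the conjecture.

We use two standard conventions. First, our reductions may output a probability distribution $\lambda$ on $k$ scenarios, each of bounded total length. Listing $S$ exactly $\lfloor k\lambda_S/\eta\rfloor$ times gives an ordinary instance, and after scaling by $\eta/k$ it changes every cost by $O(\eta)$. Second, we ignore the numerical error in solving semidefinite programs. It can be made exponentially small, and our estimates leave room for it.

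\section{Minimizing Sum of Makespans on Two Machines}\label{sec:two}

On two machines a schedule is a vector $x\in\{\pm1\}^J$. With $a_j=p_j/p(S)$, the makespan of scenario $S$ is
\begin{equation}\label{eq:makespan}
\frac{p(S)}2\Bigl(1+\Bigl|\sum_{j\in S}a_jx_j\Bigr|\Bigr).
\end{equation}

We begin with the lower bound. It rests on the hardness of odd parity without negations, proved under the UGC by Austrin and H{\aa}stad~\cite{AH} and unconditionally by Wenner~\cite{Wenner}. The appendix contains a short derivation of the form that we need.

\begin{lemma}\label{lem:parity}
For every $\eps>0$, given a list of $4$-element subsets of a set $V$, it is NP-hard to distinguish between the following cases: (a) some $y\in\{\pm1\}^V$ has product $-1$ on at least a $1-\eps$ fraction of the subsets; (b) every $y$ has product $-1$ on at most a $1/2+\eps$ fraction of them.
\end{lemma}

\begin{theorem}\label{thm:76}
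It is NP-hard to approximate SM2 within any constant ratio below $7/6$, even if every scenario consists of four jobs of length $1$ and one job of length $2$.
\end{theorem}
\begin{proof}
Create a unit job for each element of $V$. Each subset in the list, together with a new job of length $2$, forms a scenario. That job appears nowhere else, so it can be placed optimally. As in the introductory example, the makespan is then $3$ if the four signs have product $-1$, and $4$ otherwise. The optimal average makespan is at most $3+\eps$ in case (a) and at least $7/2-\eps$ in case (b).
\end{proof}

\subsection{A Randomized Approximation Algorithm}

We replace each $x_j$ by a unit vector $v_j$ and write $t_{jk}=\ip{v_j}{v_k}$. As in~\cite{FG}, we impose the \emph{triangle inequalities}
\[
1+t_{jk}+t_{jl}+t_{kl}\ge0,\qquad 1+t_{jk}-t_{jl}-t_{kl}\ge0\qquad\text{for all }j,k,l.
\]
Subject to these, we solve the semidefinite program
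\begin{equation}\label{eq:small}
\min\ \sum_{S\in\cal S}\frac{p(S)}2(1+d_S)\qquad\text{such that}\quad
\Bigl|\sum_{k\in S}\frac{p_k}{p(S)}\,t_{jk}\Bigr|\le d_S\le1\quad\text{for all }S\in{\cal S},\ j\in S.
\end{equation}
It has polynomial size, and by~\eqref{eq:makespan} its value is at most $\OPT$. We round with a random hyperplane~\cite{GW}: draw a standard Gaussian vector $g$ and let $x_j$ be the sign of $\ip g{v_j}$. Then
\[
\E[x_jx_k]=A(t_{jk}),\qquad\text{where }A(t)=\tfrac2\pi\arcsin t .
\]

The analysis treats each scenario separately. Fix $S$, unit vectors $(v_j)_{j\in S}$ that satisfy the triangle inequalities, and $d\in[0,1]$ such that $u_j=\sum_{k\in S}a_kt_{jk}$ satisfies $|u_j|\le d$ for all $j\in S$. Draw jobs $j,k,l$ independently from the distribution $a$, and let $t=t_{jk}$. Put
\[
\bar u=\E[t]=\E[u_j]=\Bigl\|\sum_{i\in S}a_iv_i\Bigr\|^2\in[0,d].
\]
The first lemma restricts the distribution of $t$. It averages a polynomial inequality over triples, in the spirit of three-point bounds for spherical codes~\cite{BV}.

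\begin{lemma}\label{lem:moment}
$\E\bigl[3t^3+(1-6d)t^2\bigr]\le1+\bar u-4\bar u^2$.
\end{lemma}
\begin{proof}
Let $(t_1,t_2,t_3)=(t_{jk},t_{jl},t_{kl})$. Define $\pi_0=(1+t_1+t_2+t_3)/4$ and $\pi_1=(1+t_1-t_2-t_3)/4$, and define $\pi_2,\pi_3$ cyclically. These four numbers are non-negative and sum to $1$. Let $s_1,s_2,s_3$ be the elementary symmetric polynomials in $\pi_1,\pi_2,\pi_3$. Put $h(t)=3t^2-2t+\frac12$. Substituting $t_i=1-2\delta_i$, where $\delta_1=\pi_2+\pi_3$ and so on, gives
\begin{align*}
\sum_{\rm cyc}\bigl[h(t_1)(t_2+t_3)-(3t_1^3+t_1^2-1)\bigr]
&=\sum_{\rm cyc}\bigl[32\delta_1\delta_2-16\delta_1^2+24\delta_1^2(\delta_1-\delta_2-\delta_3)\bigr]\\
&=64s_2-48(s_1s_2+3s_3)\\
&=64\pi_0s_2+16(s_1s_2-9s_3).
\end{align*}
This is non-negative, because $s_1s_2-9s_3=\sum_{\rm cyc}\pi_1(\pi_2-\pi_3)^2$. The three terms on the left have the same expectation. Hence
\[
\E[3t^3+t^2-1]\le\E[h(t_{jk})(u_j+u_k)]=2\E[h(t_{jk})u_j]=6\E[t_{jk}^2u_j]-4\E[u_j^2]+\bar u .
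\]
Now use $u_j\le d$ and $\E[u_j^2]\ge\bar u^2$.
\end{proof}

To apply this, we bound $A$ by two cubics. The calculation is given in the appendix.

\begin{lemma}\label{lem:cubics}
For all $t\in[-1,1]$,
\[
A(t)\le P_0(t):=0.012+0.655\,t+\frac{t^2}{12}+\frac{t^3}4
\qquad\text{and}\qquad
A(t)\le P_1(t):=0.08+0.67\,t+\frac{t^3}4 .
\]
\end{lemma}

\begin{lemma}\label{lem:scenario}
There is an absolute constant $\rho<1.325$ such that the expected makespan of $S$ after hyperplane rounding is at most $\rho\cdot\frac{p(S)}2(1+d)$.
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, $\E|\sum_ia_ix_i|\le\sqrt{\E[A(t)]}$. By~\eqref{eq:makespan}, we therefore have to compare $\E[A(t)]$ with
\[
\bigl(1.325(1+d)-1\bigr)^2=0.105625+0.86125\,d+1.755625\,d^2=:B(d).
\]

\noindent{\em Case 1: $0\le d\le1/6$.} We use $A\le(1-6d)P_0+6dP_1$ and then Lemma~\ref{lem:moment}:
\begin{align*}
\E[A(t)]&\le0.012+0.408\,d+(0.655+0.09\,d)\bar u+\tfrac1{12}\E\bigl[3t^3+(1-6d)t^2\bigr]\\
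&\le0.012+0.408\,d+(0.655+0.09\,d)\bar u+\tfrac1{12}(1+\bar u-4\bar u^2).
\end{align*}
The last expression increases with $\bar u$ on $[0,1/6]$. Replacing $\bar u$ by $d$ gives
\[
\E[A(t)]\le0.095334+1.146334\,d-0.243333\,d^2 .
\]
The difference between $B(d)$ and this bound is at least $0.01029-0.2851\,d+1.998\,d^2$. That is positive, since $0.2851^2<0.0813<4\cdot0.01029\cdot1.998$.

\smallskip
\noindent{\em Case 2: $1/6\le d\le1$.} The inequality $\frac1\pi\arccos t\ge0.878\cdot\frac{1-t}2$ of~\cite{GW} says that $A(t)\le0.122+0.878\,t$. So $\E[A(t)]\le0.122+0.878\,d$. The difference between $B(d)$ and this bound is $1.755625\,d^2-0.01675\,d-0.016375$, which is positive for $d\ge1/6$.

\smallskip
In each case we have bounded $(1+\sqrt{\E[A(t)]})/(1+d)$ by a continuous function of $d$ that is below $1.325$ on a closed interval. Let $\rho$ be the larger of the two maxima.
\end{proof}

Summing over the scenarios, with $d=d_S$, proves the following.

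\begin{theorem}\label{thm:random}
Solving~\eqref{eq:small} and rounding with a random hyperplane is a randomized $1.325$-approximation for SM2.
\end{theorem}

\subsection{Scenarios with at Most Three Jobs}

For small scenarios, the reductions to and from {\sc Max Cut} in~\cite{F14} can be analyzed exactly. Let
\[
\beta=\max_{0\le\theta\le\pi}\frac{2-\theta/\pi}{2-(1-\cos\theta)/2}\approx1.0954 .
\]

\begin{theorem}\label{thm:three}
For every $\eps>0$, SM2 with at most three jobs per scenario has a randomized $(\beta+\eps)$-approximation. Ratio $\beta-\eps$ is UGC-hard, even if every scenario consists of two unit jobs.
\end{theorem}

The proof is in the appendix.

\section{Minimizing Sum of Makespans on a Fixed Number of Machines}\label{sec:fixed}

Following Frieze and Jerrum~\cite{FJ}, we represent the machines by unit vectors $z_1,\dots,z_m$ that form a regular simplex centered at the origin. Thus $\chi(i,i'):=\ip{z_i}{z_{i'}}$ equals $1$ if $i=i'$ and $-1/(m-1)$ otherwise.

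\begin{definition}\label{def:sdp}
A \emph{vector solution} of an instance $I$ of SM$m$ consists of a unit vector $v_j$ for each job and a distribution $\mu_S$ on $[m]^S$ for each scenario, such that
\[
\ip{v_j}{v_k}=\E_{\sigma\sim\mu_S}\,\chi(\sigma(j),\sigma(k))\qquad\text{for all }S\in{\cal S}\text{ and }j,k\in S.
\]
Its value is $\sum_S\E_{\sigma\sim\mu_S}\|\ell_S(\sigma)\|_\infty$, and $\SDP(I)$ is the least such value. We define $\alpha_m=\sup_I\OPT(I)/\SDP(I)$.
\end{definition}

A schedule $\sigma$ gives a vector solution with $v_j=z_{\sigma(j)}$. So $L/m\le\SDP\le\OPT$, and $1\le\alpha_m\le m$.

\begin{theorem}\label{thm:ughard}
For every fixed $m\ge2$ and $\eps>0$, it is UGC-hard to approximate SM$m$ within ratio $\alpha_m-\eps$.
\end{theorem}

The proof, given in the appendix, applies Raghavendra's theorem~\cite{Rag} with an alphabet chosen so that each job keeps a single processing time. The rest of this section establishes the matching upper bound.

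\subsection{A Deterministic Approximation Algorithm}

\begin{theorem}\label{thm:main}
For every fixed $m\ge2$ and $\eps>0$, there is a deterministic polynomial-time $(\alpha_m+\eps)$-approximation for SM$m$.
\end{theorem}

We take from Raghavendra and Steurer~\cite{RS} the plan of projecting the vectors to constant dimension, grouping them, repairing the local distributions, and optimizing over the groups. We do not merge the jobs of a group, however, but let them choose machines independently from a common distribution. The main step, Lemma~\ref{lem:clones}, compares such random schedules with a true instance of SM$m$. The number of groups is not constant, and we optimize over them by dynamic programming.

Let $1/\eps\ge2$ be an integer. Since $L\le m\,\OPT$, it suffices to find a schedule of cost at most $\alpha_m\OPT+O(m\eps)L$ and then rescale $\eps$. We use the constants
\[
K=\eps^{-2},\qquad r=\eps^{-3}+K,\qquad\eta=\frac{\eps}{3mr^2},\qquad D=\Bigl\lceil\frac{2r^2}{\eps\eta^2}\Bigr\rceil .
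\]

\noindent{\em Step 1: Rounding the input.}
Discard jobs of length $0$ and round the other lengths up to powers of $1+\eps$. Then remove from each scenario $S$ the jobs shorter than $\eps p(S)/n$. This changes the cost of every schedule by at most $2\eps L$, so from now on all notation refers to the new instance. Within a scenario, lengths now differ by a factor of at most $n/\eps$.

\smallskip
\noindent{\em Step 2: Sampling the scenarios.}
Call $j\in S$ \emph{large} in $S$ if $p_j>\eps^3p(S)$, and \emph{small} otherwise. Let $T_S$ be the set of small jobs. A \emph{sample} $\omega$ of $S$ is formed as follows. Every large job gets weight $w_{\omega j}=p_j$. If $T_S\neq\emptyset$, we make $K$ independent draws from $T_S$, with probabilities proportional to length, and each draw adds $p(T_S)/K$ to the weight of the job drawn. The set $U_\omega$ of jobs with positive weight has size at most $r$, and its total weight is $w_\omega=p(S)$.

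The algorithm lists all samples of all scenarios, at most $|{\cal S}|n^K$ in total, with their probabilities $\lambda_\omega$. Note that $\sum_\omega\lambda_\omega w_\omega=L$. Define
\[
\ell_\omega(\sigma)=\sum_{j\in U_\omega}w_{\omega j}\ee_{\sigma(j)},\qquad
\hat C(\sigma)=\sum_\omega\lambda_\omega\|\ell_\omega(\sigma)\|_\infty .
\]
For a fixed $\sigma$ and a random sample of $S$, the vector $\ell_\omega(\sigma)$ has mean $\ell_S(\sigma)$, and $\E\|\ell_\omega(\sigma)-\ell_S(\sigma)\|_2^2\le p(S)^2/K$. Therefore
\begin{equation}\label{eq:sample}
|\hat C(\sigma)-C(\sigma)|\le\eps L\qquad\text{for every schedule }\sigma .
\end{equation}

\noindent{\em Step 3: Solving the relaxation.}
Solve the program of Definition~\ref{def:sdp} with the samples in place of the scenarios. It has a distribution $\mu_\omega$ on $[m]^{U_\omega}$ for each sample, and the objective $\sum_\omega\lambda_\omega\E_{\mu_\omega}\|\ell_\omega(\sigma)\|_\infty$. This semidefinite program has polynomial size, and its value is at most $\OPT+\eps L$ by~\eqref{eq:sample}.

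Next, mix each $\mu_\omega$ with the uniform distribution, giving the latter weight $\eps$. Replace $v_j$ by $\sqrt{1-\eps}\,v_j+\sqrt\eps\,o_j$, where the $o_j$ are orthonormal vectors in new dimensions. The solution remains feasible. Denoting its value by $Z$, we have
\begin{equation}\label{eq:smooth}
Z\le\OPT+2\eps L,\qquad\mu_\omega(\sigma)\ge\eps m^{-|U_\omega|},\qquad\ip{v_j}{v_k}\le1-\eps\quad(j\ne k).
\end{equation}

\noindent{\em Step 4: Grouping the jobs.}
Let $R$ be a random matrix with $D$ independent rows, each consisting of $4$-wise independent uniform entries from $\{\pm1/\sqrt D\}$. As in~\cite{AMS}, expanding the square shows that $\ip{Rv_j}{Rv_k}$ has mean $\ip{v_j}{v_k}$ and variance at most $2/D$. Call $\omega$ \emph{good} if
\[
|\ip{Rv_j}{Rv_k}-\ip{v_j}{v_k}|\le\eta\qquad\text{for all }j,k\in U_\omega,\text{ including }j=k,
\]
and \emph{bad} otherwise. By Chebyshev's inequality, a sample is bad with probability at most $2r^2/(D\eta^2)\le\eps$. The matrix can be drawn from a sample space of size $n^{O(D)}$~\cite{ABI}. By enumeration we find an $R$ with
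\begin{equation}\label{eq:bad}
\sum_{\omega\text{ bad}}\lambda_\omega w_\omega\le\eps L .
\end{equation}
Fix a set $Q$ of unit vectors in $\mathbb R^D$, of constant size, such that every unit vector is within distance $\eta$ of $Q$. Let $q_j$ be a point of $Q$ nearest to $Rv_j$. The \emph{type} of job $j$ is $\tau(j)=(p_j,q_j)$.

\smallskip
Before the last step, we show that the types retain enough information to find a good schedule.

\begin{lemma}\label{lem:repair}
If $\omega$ is good, then the jobs of $U_\omega$ have distinct types. Moreover, there is a distribution $\mu'_\omega$ on $[m]^{U_\omega}$ with $\|\mu'_\omega-\mu_\omega\|_1\le\eps$ and $\E_{\mu'_\omega}\chi(\sigma(j),\sigma(k))=\ip{q_j}{q_k}$ for all $j,k\in U_\omega$.
\end{lemma}
\begin{proof}
For $j\in U_\omega$ the norm of $Rv_j$ is within $\eta$ of $1$, so $\|q_j-Rv_j\|\le2\eta$. Hence $\Delta_{jk}=\ip{q_j}{q_k}-\ip{v_j}{v_k}$ satisfies
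\[
|\Delta_{jk}|\le\eta+2\eta+2\eta(1+\eta)<6\eta<\eps .
\]
By~\eqref{eq:smooth}, $\ip{q_j}{q_k}<1$ for $j\ne k$, so the types are distinct.

For an unordered pair $j\neq k$, let $\chi_{jk}(\sigma)=\chi(\sigma(j),\sigma(k))$. Under the uniform distribution, $\chi_{jk}$ has second moment $1/(m-1)$. It has mean zero even when all coordinates other than $j$, or all other than $k$, are fixed. In particular, functions belonging to different pairs are orthogonal. It follows that
\[
\mu'_\omega(\sigma)=\mu_\omega(\sigma)+m^{-|U_\omega|}(m-1)\sum_{\{j,k\}}\Delta_{jk}\chi_{jk}(\sigma)
\]
has total mass $1$ and the required moments. The added term has absolute value at most $m^{-|U_\omega|}\cdot3mr^2\eta=\eps m^{-|U_\omega|}$. This gives the bound on the distance and, with~\eqref{eq:smooth}, non-negativity.
\end{proof}

A \emph{profile} $f$ assigns to each type a probability vector in $\mathbb R^m$. It defines a random schedule $\sigma_f$, in which each job $j$ independently chooses its machine according to $f(\tau(j))$.

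\begin{lemma}\label{lem:clones}
There is a profile $f$ with $\E[C(\sigma_f)]\le\alpha_m(Z+\eps L)+3\eps L$.
\end{lemma}
\begin{proof}
We construct an instance $I'$ of SM$m$. It is used only in the analysis, so its size does not matter. Put $n_{\omega j}=\lfloor w_{\omega j}/p_j\rfloor$. For a large job, $n_{\omega j}=1$. A sample contains at most $K$ small jobs, so
\begin{equation}\label{eq:floor}
\sum_{j\in U_\omega}(w_{\omega j}-n_{\omega j}p_j)\le K\eps^3w_\omega=\eps w_\omega .
\end{equation}
Let $M$ be an integer larger than every $n_{\omega j}$. For each type $(p,q)$, the instance $I'$ has $M$ jobs of length $p$, the \emph{clones} of that type.

A good sample $\omega$ gives a random scenario of $I'$: independently for each $j\in U_\omega$, choose a uniformly random set of $n_{\omega j}$ clones of $\tau(j)$, and take the union. By Lemma~\ref{lem:repair} the chosen sets are disjoint. We include every outcome in $I'$, with weight $\lambda_\omega$ times its probability. The weights are rational, so up to scaling they can be realized by repetition. Thus $\OPT(I')\le\alpha_m\SDP(I')$.

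To bound $\SDP(I')$, give every clone of $(p,q)$ the vector $q$. In a scenario that comes from $\omega$, draw $\sigma$ from $\mu'_\omega$ and put all clones chosen for $j$ on machine $\sigma(j)$. This is a vector solution by Lemma~\ref{lem:repair}; two clones chosen for the same job have the same vector and the same machine. Since $n_{\omega j}p_j\le w_{\omega j}$ and $\|\mu'_\omega-\mu_\omega\|_1\le\eps$, its value is at most $Z+\eps L$. So $I'$ has a schedule $\sigma'$ of cost at most $\alpha_m(Z+\eps L)$. Let $f(\tau)$ be the distribution of the machine that $\sigma'$ gives to a uniformly random clone of $\tau$.

It remains to compare $\sigma_f$ with $\sigma'$. For a scenario $S$ and a sample $\omega$ of $S$, define
\[
H_S=\sum_{j\in S\setminus T_S}p_j\ee_{\sigma_f(j)},\qquad
b_S=\sum_{j\in T_S}p_jf(\tau(j)),\qquad
b_\omega=\sum_{j\in U_\omega\cap T_S}w_{\omega j}f(\tau(j)).
\]
Suppose that $\omega$ is good, and consider the load vector under $\sigma'$ of the random scenario made from $\omega$. The part due to the large jobs has the same distribution as $H_S$. The part due to the small jobs is independent of it, and by~\eqref{eq:floor} its mean is within $\eps w_\omega$ of $b_\omega$ in every coordinate. By Jensen's inequality, the expected makespan is at least $\E\|H_S+b_\omega\|_\infty-\eps w_\omega$. For bad samples we use $\|H_S+b_\omega\|_\infty\le w_\omega$ and~\eqref{eq:bad}. Together these give
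\[
\sum_S\ \sum_{\omega\text{ sample of }S}\lambda_\omega\,\E\|H_S+b_\omega\|_\infty\le\alpha_m(Z+\eps L)+2\eps L .
\]
The mean of $b_\omega$ over the samples of $S$ is $b_S$. By Jensen's inequality again, the left side is at least $\sum_S\E\|H_S+b_S\|_\infty$.

Finally, $\ell_S(\sigma_f)-H_S-b_S$ is a sum of independent vectors of mean zero, one for each small job. Its expected squared Euclidean norm is at most $\sum_{j\in T_S}p_j^2\le\eps^3p(S)^2$. Hence $\E\|\ell_S(\sigma_f)\|_\infty\le\E\|H_S+b_S\|_\infty+\eps p(S)$, and summing over $S$ proves the lemma.
\end{proof}

\noindent{\em Step 5: Choosing the schedule.}
Among the profiles whose entries are multiples of $\eps$, find one that minimizes $\Phi(f)=\E[\hat C(\sigma_f)]$. Then use the method of conditional expectations to obtain a schedule $\sigma$ with $\hat C(\sigma)\le\Phi(f)$.

\begin{proof}[of Theorem~\ref{thm:main}]
Steps 1--4 take polynomial time. The function $\Phi$ has one term for each sample. A term involves at most $r$ jobs, so it can be evaluated exactly, also after the machines of some jobs have been fixed. Thus the conditional expectations can be computed in polynomial time.

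To minimize $\Phi$, sort the distinct job lengths, and call the restriction of $f$ to the types of one length a \emph{block}. There are at most $n$ blocks. Each has at most $N=(1+1/\eps)^{m|Q|}$ possible values, which is a constant. By Step 1, each term of $\Phi$ depends on at most $W=1+\lfloor\log_{1+\eps}(n/\eps)\rfloor$ consecutive blocks. We scan the blocks in order. For each value of the latest $W$ blocks, we store the least possible sum of the terms that depend only on blocks scanned so far. This dynamic program has at most $N^W$ states per stage, which is polynomial in $n$ because $W=O(\log n)$.

For the ratio, take the profile of Lemma~\ref{lem:clones} and round each of its distributions to multiples of $\eps$, moving it by at most $m\eps$ in total variation. The two random schedules can be coupled so that each job changes machine with probability at most $m\eps$. So the expected cost grows by at most $m\eps L$. Using~\eqref{eq:sample} twice and then~\eqref{eq:smooth}, we see that the output satisfies
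\[
C(\sigma)\le\alpha_m(Z+\eps L)+(m+5)\eps L\le\alpha_m\OPT+(4m+5)\eps L ,
\]
as required.
\end{proof}

\subsection{The Threshold for Two Machines}

\begin{corollary}
We have $7/6\le\alpha_2<1.325$. In particular, SM2 has a deterministic polynomial-time $1.325$-approximation.
\end{corollary}
\begin{proof}
Consider a vector solution and a scenario $S$. In terms of signs, $t_{jk}=\E_{\mu_S}[x_jx_k]$, so the triangle inequalities hold within $S$. Let $d=\E_{\mu_S}|\sum_ka_kx_k|$. Then $|u_j|=|\E_{\mu_S}[x_j\sum_ka_kx_k]|\le d$, and $S$ contributes $\frac{p(S)}2(1+d)$ to the value. Lemma~\ref{lem:scenario} gives $\alpha_2\le\rho<1.325$. The algorithm is that of Theorem~\ref{thm:main}, with $\eps\le1.325-\rho$.

For the lower bound, take $N$ unit jobs with orthonormal vectors. Every four of them, say $1,2,3,4$, form a scenario with a new job $0$ of length $2$, and we set $v_0=-(v_1+v_2+v_3+v_4)/2$. Let $(x_1,\dots,x_4)$ be uniform subject to $x_1x_2x_3x_4=-1$, and let $x_0=-(x_1+x_2+x_3+x_4)/2\in\{\pm1\}$. The four signs are pairwise independent, so this is a vector solution, of value $3$ per scenario. In any schedule, the makespan of this scenario is at least $(7+x_1x_2x_3x_4)/2$. The average of the product over all scenarios is at least $\bar x^4-O(1/N)$, where $\bar x$ is the mean sign of the unit jobs. Letting $N\to\infty$ gives $\alpha_2\ge7/6$.
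\end{proof}

\section{Epilogue}

Under the UGC, the best approximation ratio for the sum of makespans on $m$ machines is the integrality gap $\alpha_m$, up to an arbitrarily small error, and no randomization is needed to reach it. The main question left is the value of $\alpha_2$. The second-moment estimate in Lemma~\ref{lem:scenario} is nearly exhausted: for two unit jobs whose vectors have inner product $-0.84$, we have $d=0.08$ and $(1+\sqrt{\E[A(t)]})/(1+d)>1.32$. A substantially better analysis would have to bound the expected absolute imbalance more directly.

The running time in Theorem~\ref{thm:main} is a polynomial whose degree grows very fast with $m$ and $1/\eps$. Can the degree be made independent of $\eps$? Our arguments also leave open the case where the number of machines is part of the input.

\appendix
\section{Deferred Proofs}

\begin{proof}[of Lemma~\ref{lem:parity}]
Consider systems of equations $x_ix_jx_k=b$ over $\{\pm1\}$, each with three distinct variables. H{\aa}stad~\cite{Hastad} proved that, for every $\gamma>0$, it is NP-hard to distinguish systems in which a $1-\gamma$ fraction of the equations can be satisfied from systems in which at most a $1/2+\gamma$ fraction can be satisfied.

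By a \emph{random equation} we mean a uniformly chosen equation with its variables in uniformly random order. Let $V$ consist of the triples $(i,s,c)$, where $i$ is a variable, $s\in\{\pm1\}$ and $c\in[N]$. Choose four elements of $V$ as follows. Let $u$ be the first variable of a random equation. Conditioned on their first variable being $u$, draw two independent random equations $x_ux_{i_1}x_{i_2}=b$ and $x_ux_{i_3}x_{i_4}=b'$. Draw uniform signs subject to $s_1s_2s_3s_4=-bb'$, and independent uniform $c_1,\dots,c_4\in[N]$. Output the elements $(i_h,s_h,c_h)$ for $h=1,\dots,4$.

If $x$ satisfies a $1-\gamma$ fraction of the equations, put $y(i,s,c)=sx_i$. The product of the four values is $-1$ whenever both equations are satisfied, which has probability at least $1-2\gamma$.

Now suppose that at most a $1/2+\gamma$ fraction can be satisfied. Let $F(x,x',x'')=\E[b\,x_ix'_jx''_k]$, taken over a random equation. This is a symmetric trilinear form. The polynomial $F(x,x,x)$ is odd and multilinear, so $|F(x,x,x)|\le2\gamma$ whenever all entries of $x$ lie in $[-1,1]$. For independent uniform signs $\xi_h$ and $w=\xi_1x+\xi_2x'+\xi_3x''$, we have $6F(x,x',x'')=\E[\xi_1\xi_2\xi_3F(w,w,w)]$. Hence $|F(x,x',x'')|\le27\cdot2\gamma/6=9\gamma$ for all vectors with entries in $[-1,1]$.

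Given $y$, write $\E_c[y(i,s,c)]=f_i+sg_i$, where $|f_i|,|g_i|\le1$. Averaging over the $c_h$ and the signs shows that the expected product of the four values is
\[
\E_u\bigl[\E[f_{i_1}f_{i_2}\mid u]^2\bigr]-\E_u\bigl[\E[b\,g_{i_1}g_{i_2}\mid u]^2\bigr]
\ \ge\ -\E_u\bigl|\E[b\,g_{i_1}g_{i_2}\mid u]\bigr|
\ =\ -F(x,g,g)\ \ge\ -9\gamma ,
\]
where $x_u$ is the sign of $\E[b\,g_{i_1}g_{i_2}\mid u]$. So the product is $-1$ with probability at most $(1+9\gamma)/2$.

Finally, condition on $c_1,\dots,c_4$ being distinct. This makes the four elements distinct and changes probabilities by at most $6/N$. Choose $\gamma$ small and $N$ large, and turn the distribution into a list by repetition.
\end{proof}

\begin{proof}[of Lemma~\ref{lem:cubics}]
The power series of $A$ contains only odd powers. Its coefficients are non-negative and sum to $1$, and the first is $2/\pi$. So for $0\le t\le1$,
\[
0.636\,t\le A(t)\le\tfrac2\pi t+(1-\tfrac2\pi)t^3\le0.637\,t+0.363\,t^3 .
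\]
Subtracting the last expression from $P_0$ and $P_1$ leaves $0.012+0.018t+t^2/12-0.113t^3$ and $0.08+0.033t-0.113t^3$. Both are non-negative on $[0,1]$, because their positive coefficients sum to at least $0.113$.

For negative arguments we must show that $G_i(s)=A(s)+P_i(-s)\ge0$ for $s\in[0,1]$. The fourth derivative of $A$ is non-negative on $[0,1)$. So on $[0,1]$ the function $A$ lies above its cubic Taylor polynomials at $0.6$ and at $0.8$. Rounding the coefficients to five decimals, we get
\begin{align*}
A(0.6+h)&\ge0.40967+0.79577h+0.37302h^2+0.55694h^3-2\cdot10^{-5},\\
A(0.8+h)&\ge0.59033+1.06103h+1.17893h^2+3.11105h^3-2\cdot10^{-5}.
\end{align*}

For $s\le0.3$ we have $G_0(s)\ge0.012-0.019s+s^2(1-3s)/12>0$. For $s=0.6+h$ with $-0.3\le h\le0.4$, the first expansion gives
\[
G_0(s)\ge0.0046+h\,(0.30694h^2-0.02923).
\]
If $h\le0$, the second term is non-negative. If $h\ge0$, the right side is at least $0.0046-0.03h+0.3h^3\ge0.0046-0.02/\sqrt{30}>0$.

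For $s\le0.6$ we have $G_1(s)\ge0.08-0.034s-s^3/4\ge0.0056$. For $s=0.8+h$ with $|h|\le0.2$, the second expansion gives
\[
G_1(s)\ge0.0063-0.08897h+h^2(0.57893+2.86105h).
\]
If $h\le0$, all three terms are non-negative. If $h\ge0$, drop the cubic term. The remaining quadratic is positive, since $0.08897^2<4\cdot0.0063\cdot0.57893$.
\end{proof}

\begin{proof}[of Theorem~\ref{thm:three}]
We use the graph constructed in~\cite{F14}. Pad each scenario to three jobs $\{i,j,k\}$ with jobs of length $0$. Let $b_i=\min\{p_i,p_j+p_k\}$, and define $b_j,b_k$ likewise. Give the edge $ij$ weight $w_{ij}=(b_i+b_j-b_k)/2$, and likewise for the other two edges. These weights are non-negative: either $b_i+b_j=p_i+p_j$ or $b_i+b_j\ge p_k$. The weight of the cut edges of the triangle equals the smaller machine load, since $w_{ij}+w_{ik}=b_i$.

The three weights sum to $(b_i+b_j+b_k)/2\le p(S)/2$. The makespan can therefore be written as
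\[
\kappa_S+\sum_{ij}w_{ij}\Bigl(2-\frac{1-x_ix_j}2\Bigr),\qquad\text{where }\kappa_S=p(S)-2\sum_{ij}w_{ij}\ge0 .
\]
Replace $x_ix_j$ by an inner product $\cos\theta_{ij}$ of unit vectors, minimize the sum over the scenarios, and round with a random hyperplane. The edge $ij$ is cut with probability $\theta_{ij}/\pi$. So in expectation each term grows by a factor of at most $\beta$.

For the lower bound, let $\theta$ attain the maximum that defines $\beta$. Then $\pi/2<\theta<\pi$, since the quotient is at most $1$ on $[0,\pi/2]$ and at $\pi$. Khot et al.~\cite{KKMO} proved that, for such $\theta$ and every $\eta>0$, it is UGC-hard to distinguish graphs of total edge weight $1$ with maximum cut at least $(1-\cos\theta)/2-\eta$ from those with maximum cut at most $\theta/\pi+\eta$. Take the vertices as unit jobs and the edges as scenarios. The average makespan is $2$ minus the weight of the cut, so the gap tends to $\beta$ as $\eta\to0$.
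\end{proof}

\begin{proof}[of Theorem~\ref{thm:ughard}]
We first state the result of Raghavendra~\cite{Rag}. Fix a finite alphabet $\Sigma$ and a finite set $\Lambda$ of payoff functions, each mapping tuples over $\Sigma$ of some fixed length to $[0,1]$. A $\Lambda$-instance is a distribution over constraints, each of which applies a function from $\Lambda$ to a tuple of variables. The goal is to maximize the expected payoff. The \emph{basic relaxation} has a unit vector $b_0$, a vector $b_{u,a}$ for each variable $u$ and letter $a$, and for each constraint a distribution over the assignments to its variables. For variables $u,u'$ of a constraint it requires
\[
\ip{b_{u,a}}{b_{u',a'}}=\Pr[u=a,\ u'=a'],\qquad\ip{b_{u,a}}{b_0}=\Pr[u=a],
\]
and it maximizes the expected payoff under these distributions. The theorem is as follows. If some $\Lambda$-instance has relaxation value at least $c$ and optimum at most $s$, then for every $\eta>0$ it is UGC-hard to distinguish $\Lambda$-instances with optimum at least $c-\eta$ from those with optimum at most $s+\eta$.

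Fix an instance $I$ of SM$m$ with $\OPT(I)/\SDP(I)>\alpha_m-\eps$. Let it have job set $J$, $k$ scenarios and total length $L$. Take $\Sigma=[m]^J$. For each scenario $S$ of $I$, let $\Lambda$ contain the function
\[
P_S\bigl((y_j)_{j\in S}\bigr)=1-\frac1L\Bigl\|\sum_{j\in S}p_j\ee_{y_j(j)}\Bigr\|_\infty\qquad(y_j\in\Sigma).
\]
Every $\Lambda$-instance, with variable set $V$, can be read as an instance of SM$m$. Its jobs are the pairs $(u,j)\in V\times J$, and $(u,j)$ has length $p_j$. A constraint that applies $P_S$ to $(u_j)_{j\in S}$ becomes the scenario $\{(u_j,j):j\in S\}$. These jobs are distinct even if variables repeat. Assignments $V\to\Sigma$ correspond exactly to schedules, and the expected payoff is $1$ minus $1/L$ times the average makespan.

Consider the $\Lambda$-instance with $V=J$ that applies each $P_S$ to the tuple $(j)_{j\in S}$, with probability $1/k$. Its optimum is $1-\OPT(I)/(kL)$. To bound its relaxation, take an optimal vector solution of $I$ and compose each $\mu_S$ with a uniformly random permutation of the machines. This preserves feasibility and value, and gives
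\[
\Pr\nolimits_{\mu_S}[\sigma(j)=i,\ \sigma(j')=i']=\frac{1+(m-1)\ip{v_j}{v_{j'}}\chi(i,i')}{m^2}.
\]
Identify machine $i$ with the constant map $i\in\Sigma$. Let $b_0$ be a unit vector orthogonal to all $v_j\otimes z_i$, and set $b_{j,i}=(b_0+\sqrt{m-1}\;v_j\otimes z_i)/m$. For non-constant letters $a$, set $b_{j,a}=0$. With the distributions $\mu_S$, these vectors are feasible for the basic relaxation and have value $1-\SDP(I)/(kL)$.

It is therefore UGC-hard to distinguish instances of SM$m$ with optimal average makespan at most $\SDP(I)/k+\eta L$ from those where it is at least $\OPT(I)/k-\eta L$. For small enough $\eta$, the ratio of the second number to the first exceeds $\alpha_m-\eps$.
\end{proof}

\end{document}
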